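# Existence and Strong Convergence for Equilibrium Problems with a Relaxed Monotone Mapping under an Area Condition

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study generalized mixed equilibrium problems with a relaxed $\eta$-$\alpha$ monotone mapping in a real Hilbert space, where $\alpha$ is continuous, homogeneous of degree two, and may be negative. We replace the usual sign condition on $\alpha$ by a positive lower bound for a trace of $\alpha$ on two-dimensional subspaces. Under the standard convexity and hemicontinuity assumptions, the problem then has a solution on every nonempty bounded closed convex set. No compactness or weak lower semicontinuity of $\alpha$ is needed, and the proximal point algorithm with a small constant step converges strongly. If the trace is negative on a single plane, the algorithm fails for a linear problem. The positive results also hold for the projection method applied to a Lipschitz mapping whose divergence along planes has a positive lower bound. When the lower bound is zero, a regularized method finds an $\varepsilon$-solution on a bounded set in $O(\varepsilon^{-5})$ steps, independently of the dimension.

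**Keywords :** relaxed monotone mapping; generalized mixed equilibrium problem; proximal point algorithm; Bendixson criterion; filling area.

**2020 Mathematics Subject Classification :** 47H05; 47J20; 47J25; 65K15.

## 1 Introduction

Let $H$ be a real Hilbert space of dimension at least two, and let $K\subset H$ be nonempty, closed and convex. The equilibrium problem for a bifunction $g:K\times K\to\mathbb R$ asks for $x\in K$ with
$$g(x,y)\ge0\quad\text{for all }y\in K. \tag{1.1}$$
Blum and Oettli [1] treated sums of two bifunctions, and Combettes and Hirstoaga [2] developed proximal algorithms for the monotone case. Following Wang, Marino and Wang [3], Junlouchai and Plubtieng [4] considered the problem of finding $x\in K$ with
$$g(x,y)+h(x,y)+\langle Tx,\eta(y,x)\rangle+\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in K. \tag{1.2}$$
Here $T$ is relaxed $\eta$-$\alpha$ monotone, that is, $\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)$ for a positively homogeneous function $\alpha$.

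This notion is of interest because $\alpha$ may be negative. However, the resolvent theory in [4] assumes
$$\alpha(v)+\alpha(-v)\ge0, \tag{1.3}$$
and the convergence theorem there assumes that the last two terms of (1.2) have a monotone sum. With the other assumptions of [4], either condition makes the whole bifunction monotone. This leaves open the question of which relaxations $\alpha$ the proximal point algorithm can tolerate.

Some restriction is needed even for existence, since every noncompact closed convex set admits a Lipschitz self-mapping without fixed points [5]. Fang and Huang [6] obtain existence when $\alpha$ is weakly lower semicontinuous, and Brézis [7] obtains it for pseudomonotone operators. Convergence results beyond monotonicity commonly assume cohypomonotonicity or an inequality of Minty type at a solution; see [8, 9, 10, 11].

In this paper, we answer the question for continuous $\alpha$ of degree two, apart from one limiting case. Condition (1.3) concerns the mean of $\alpha$ over the unit sphere of each line. We show that planes are what matter. Put
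$$\tau(\alpha)=\tfrac12\inf\{\operatorname{tr}Q:\ Q\text{ is a quadratic form on a two-dimensional subspace }P,\ Q\ge\alpha\text{ on }P\}.$$
In particular, $\tau(\alpha)\ge\delta$ if the mean of $\alpha$ over every great circle is at least $\delta$. Under the standard assumptions listed in Section 3, we prove the following.

- If $\tau(\alpha)>0$, $A$ is monotone and $K$ is bounded, then (1.2) has a solution. The proximal point algorithm with a sufficiently small constant step converges strongly to a solution (Corollary 4.2).
- If $\tau(\alpha)<0$, the algorithm fails, for all small steps, on a linear problem over a disc (Theorem 4.3).
- A Lipschitz mapping $A$ need not be monotone and can be treated explicitly, provided that its divergence along planes satisfies the corresponding lower bound (Theorems 3.4 and 4.1).

Our class contains problems with several isolated solutions and no Minty solution. It also contains functions $\alpha$ that are not weakly lower semicontinuous and operators that are not pseudomonotone (Example 3.5). In the limiting case $\tau(\alpha)=0$, which includes monotone problems, we obtain only approximate solutions (Corollary 4.4).

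The closest earlier work is in differential equations. Smith [12] and Li and Muldowney [13, 14] extended Bendixson's criterion to $\mathbb R^n$. They showed that bounded trajectories of a $C^1$ autonomous system converge when the flow contracts areas; see also [15]. We take from them the idea of spanning an orbit by a surface and following its area. Their convergence proofs use compactness, the closing lemma and centre manifolds, which are not available for our nonsmooth problems in Hilbert space. Moreover, area contraction alone does not force the iterates of a map to converge, as $(s,t)\mapsto(-s,t/2)$ shows. Our argument instead rests on two dimension-free inequalities for finite pieces of an orbit (Theorem 3.3).

## 2 Preliminaries

A *plane* is a two-dimensional linear subspace $P\subset H$, and $\Pi_P$ is the orthogonal projection onto it. A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$.

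**Definition 2.1.** Let $\alpha:H\to\mathbb R$ be continuous and positively homogeneous of degree two. For a plane $P$, put
$$\operatorname{tr}_P\alpha=\inf\{\operatorname{tr}Q:\ Q\text{ is a quadratic form on }P,\ Q\ge\alpha|_P\}.$$
Let $A:K\to H$. Suppose that $K$ contains a neighbourhood of $x$ in $x+P$, and that $v\mapsto\Pi_PA(x+v)$, $v\in P$, is differentiable at $0$. Then $\operatorname{div}_PA(x)$ denotes the trace of its derivative.

Thus $\tau(\alpha)=\frac12\inf_P\operatorname{tr}_P\alpha$. The mean of a quadratic form over the unit circle of $P$ is half its trace, which gives the criterion by circle means stated above. If $A$ is monotone, then $\operatorname{div}_PA\ge0$ wherever it is defined.

**Lemma 2.2.** [1, 2] *Let $C\subset H$ be nonempty, closed and convex. Let $f:C\times C\to\mathbb R$ be monotone and satisfy condition (S1) of Section 3. For every $s>0$ and $w\in H$, there is exactly one $x\in C$ such that $f(x,y)+\frac1s\langle x-w,y-x\rangle\ge0$ for all $y\in C$.*

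Now let $C$ be a compact convex set with nonempty interior in a finite-dimensional Euclidean space. Maps and forms on $C$ are called smooth if they are smooth near $C$. A *cycle* is a finite formal sum, with signs, of closed piecewise smooth curves in $C$. A *filling* of a cycle $\Gamma$ is a finite family $\Sigma$ of smooth maps $[0,1]^2\to C$ such that $\int_\Gamma\omega=\int_\Sigma d\omega$ for every smooth 1-form $\omega$. Its area $a(\Sigma)$ is the sum of the parametrized areas. We write $\operatorname{Fill}(\Gamma)$ for the infimum of $a(\Sigma)$ over all fillings.

The function $\operatorname{Fill}$ is subadditive. Coning from a point of the curve shows that a closed curve of length $\ell$ has filling area at most $\ell^2/4$. We write $|u\wedge v|$ for the area of the parallelogram spanned by $u$ and $v$.

**Lemma 2.3.** *Let $\Phi:C\to C$ be smooth, let $\omega$ be a smooth 1-form and let $0<\beta<1$. Suppose that, for all $x\in C$ and all orthonormal $u_1,u_2$,*
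$$\max\{\beta,\ |d\omega_x(u_1,u_2)|\}\le1-|\Phi'(x)u_1\wedge\Phi'(x)u_2|.$$
*Then, for every cycle $\Gamma$ and every $k\ge1$,*
$$\Big|\sum_{j=0}^{k-1}\int_{\Phi^j\Gamma}\omega\Big|\le\operatorname{Fill}(\Gamma-\Phi^k\Gamma).$$

*Proof.* Put $\Gamma^*=\sum_{j<k}\Phi^j\Gamma$, and let $\Sigma$ fill $\Gamma^*-\Phi\Gamma^*=\Gamma-\Phi^k\Gamma$. The hypothesis gives
$$\Big|\int_{\Phi^i\Sigma}d\omega\Big|\le a(\Phi^i\Sigma)-a(\Phi^{i+1}\Sigma).$$
Summing over $i<n$, we obtain
$$\Big|\int_{\Gamma^*}\omega-\int_{\Phi^n\Gamma^*}\omega\Big|\le a(\Sigma).$$
The hypothesis also gives $|\int_{\Phi^n\Gamma^*}\omega|\le(1-\beta)^n\operatorname{Fill}(\Gamma^*)$, which tends to $0$. □

For a sequence $(x_n)$ in $H$, indices $a<b$ and functions $\varphi,\psi:H\to\mathbb R$, put
$$I_{a,b}(\varphi,\psi)=\sum_{n=a}^{b-1}\varphi(x_n)\big(\psi(x_{n+1})-\psi(x_n)\big)+\varphi(x_b)\big(\psi(x_a)-\psi(x_b)\big).$$
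This is a discrete integral of $\varphi\,d\psi$ around a closed polygon. The test functions in the next proof follow the idea of Besicovitch's inequality for quadrilaterals [16].

**Lemma 2.4.** *Let $M\ge1$. Suppose that, for all $a\le n<b$ and all 1-Lipschitz $\varphi,\psi$,*
$$\|x_{n+1}-x_n\|\le M\|x_b-x_a\|,\qquad |I_{a,b}(\varphi,\psi)|\le M\|x_b-x_a\|^2.$$
*Then either $(x_n)$ converges strongly or $\|x_n\|\to\infty$.*

*Proof.* Write $X[a,b]=\{x_a,\dots,x_b\}$ and $\Lambda=64M$.

**Step 1.** We show that
$$\operatorname{diam}X[a,b]\le\Lambda\|x_b-x_a\|\quad\text{for all }a<b. \tag{2.1}$$
Suppose not, and take a violating pair with $b-a$ minimal. Put $w=\|x_b-x_a\|$ and $\ell=\operatorname{diam}X[a,b]>\Lambda w$. Every step between $a$ and $b$ has length at most $Mw<\ell/64$. In particular $w>0$.

Choose $c\in[a,b]$ with $\|x_c-x_a\|\ge\ell/2$. Let $[p,q]\subset[a,b]$ be the largest interval of indices containing $c$ on which $\|x_n-x_a\|\ge\ell/4$. Then $a<p$ and $q<b$. Since $\|x_p-x_a\|<\ell/4+\ell/64$, we have $\operatorname{diam}X[p,q]\ge\ell/8$.

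Let $\rho=\operatorname{dist}(X[a,p],X[q,b])$, and define
$$\varphi(x)=\min\{\ell/8,\ (\|x-x_a\|-w)^+\},\qquad \psi(x)=\min\{\rho,\ \operatorname{dist}(x,X[a,p])\}.$$
Then $\psi=0$ on $X[a,p]$, $\psi=\rho$ on $X[q,b]$, $\varphi=\ell/8$ on $X[p,q]$, and $\varphi(x_b)=0$. Hence $I_{a,b}(\varphi,\psi)=\ell\rho/8$, so $\rho\le8Mw^2/\ell<w/8$.

Choose $a'\in[a,p]$ and $b'\in[q,b]$ with $\|x_{b'}-x_{a'}\|=\rho$. Then $(a',b')\ne(a,b)$, and $\operatorname{diam}X[a',b']\ge\ell/8>\Lambda\rho$. This contradicts minimality.

**Step 2.** Suppose that $(x_n)$ is not a Cauchy sequence. There are $\varepsilon>0$ and indices $0=n_0<n_1<\cdots$ with $\|x_{n_{i+1}}-x_{n_i}\|\ge\varepsilon$. Put $X_i=X[n_i,n_{i+1}]$ and $\rho=\varepsilon/\Lambda$. By (2.1), $\operatorname{dist}(X_i,X_j)\ge\rho$ whenever $|i-j|\ge2$. Define
$$\varphi=\min\Big\{\rho,\operatorname{dist}\Big(\cdot,\bigcup_iX_{4i}\Big)\Big\},\qquad\psi=\min\Big\{\rho,\operatorname{dist}\Big(\cdot,\bigcup_iX_{4i+1}\Big)\Big\}.$$
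On $X_{4i}$ we have $\varphi=0$. On $X_{4i+1}$ and on $X_{4i+3}$, the function $\psi$ is constant, equal to $0$ and $\rho$ respectively. On $X_{4i+2}$ we have $\varphi=\rho$, while $\psi$ passes from $0$ to $\rho$. Therefore
$$l\rho^2=I_{0,n_{4l}}(\varphi,\psi)\le M\|x_{n_{4l}}-x_0\|^2\quad\text{for all }l\ge1.$$
Thus $\operatorname{diam}X[0,n]\to\infty$, and (2.1) gives $\|x_n-x_0\|\to\infty$. □

## 3 Existence

Put $f(x,y)=g(x,y)+h(x,y)+\langle Tx,\eta(y,x)\rangle$, so that (1.2) becomes
$$f(x,y)+\langle Ax,y-x\rangle\ge0\quad\text{for all }y\in K. \tag{3.1}$$
We use the following assumptions.

**(S1)** For all $x,y,z\in K$, we have $f(x,x)=0$, the function $f(x,\cdot)$ is convex and lower semicontinuous, and $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$.

**(S2)** $f(x,y)+f(y,x)\le-\alpha(y-x)$ for all $x,y\in K$, where $\alpha:H\to\mathbb R$ is continuous and positively homogeneous of degree two.

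**(S3)** $A:K\to H$ is $\mu$-Lipschitz and $\alpha\ge-\mu\|\cdot\|^2$, where $\mu>0$.

**(S4)** $\operatorname{tr}_P\alpha+\operatorname{div}_PA(x)\ge2\delta$ whenever $\operatorname{div}_PA(x)$ is defined.

We call (S4) the *area condition*. The inequality in (S2) holds if $g$ and $h$ are monotone, $\eta(x,y)=-\eta(y,x)$, and $T$ is relaxed $\eta$-$\alpha$ monotone. The bound on $\alpha$ in (S3) holds for some $\mu$ by continuity at $0$ and homogeneity. Adding to $f$ any monotone bifunction satisfying (S1) preserves all four assumptions with the same constants.

For $r>0$, write $m=r\mu$ and $\lambda=(1+m)/(1-m)$.

**Lemma 3.1.** *Assume (S1)–(S3) and $m\le1/3$. Let $C\subset K$ be nonempty, closed and convex. For each $z\in C$, there is a unique $x=\Phi_C(z)\in C$ such that*
$$f(x,y)+\langle Az,y-x\rangle+\tfrac1r\langle x-z,y-x\rangle\ge0\quad\text{for all }y\in C. \tag{3.2}$$
*If $\zeta=z'-z$ and $\xi=\Phi_C(z')-\Phi_C(z)$, then*
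$$\langle\zeta-\xi,\xi\rangle\ge r\alpha(\xi)+r\langle Az'-Az,\xi\rangle, \tag{3.3}$$
*and consequently $\|\xi\|\le\lambda\|\zeta\|$ and $\langle\zeta,\xi\rangle\ge-m^2\|\zeta\|^2$. The fixed points of $\Phi_K$ are exactly the solutions of (3.1).*

*Proof.* The bifunction $f(x,y)+\mu\langle x,y-x\rangle$ is monotone and satisfies (S1). Apply Lemma 2.2 to it, with $1/s=1/r-\mu$ and $w=s(z/r-Az)$. This gives existence and uniqueness.

Test the inequalities (3.2) for $z$ and $z'$ at each other's solutions and add them. By (S2), this gives (3.3). By (S3),
$$\langle\zeta,\xi\rangle\ge(1-m)\|\xi\|^2-m\|\zeta\|\|\xi\|,$$
which implies both estimates. The last assertion is immediate from (3.2). □

For the rest of this section, assume (S1)–(S4) and
$$0<\delta\le\mu,\qquad0<r\le c_0\frac{\delta}{\mu^2},\qquad c_0=10^{-12}. \tag{3.4}$$
We have not tried to optimize the absolute constants. Put $\beta=r\delta$. Then $\beta\le m\le c_0$ and $m^2\le c_0\beta$.

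**Lemma 3.2.** *Let $C\subset K$ be a polytope with more than one point, and let $V$ be the linear space parallel to its affine hull. For almost every $z\in C$, the derivative $D=\Phi_C'(z):V\to V$ satisfies*
$$\|D\|\le\lambda,\qquad\langle Du,u\rangle\ge-m^2\|u\|^2\quad(u\in V), \tag{3.5}$$
*and, for all orthonormal $u_1,u_2\in V$,*
$$\sum_{i=1}^2\Big(\|Du_i\|^2+\tfrac12\|u_i-Du_i\|^2\Big)\le2-2\beta. \tag{3.6}$$

*Proof.* By Rademacher's theorem, both $\Phi_C$ and $\Pi_VA|_C$ are differentiable at almost every relative interior point $z$ of $C$. Fix such a point, and let $B$ be the derivative of $\Pi_VA|_C$ there. Then $\|B\|\le\mu$, and Lemma 3.1 gives (3.5). In particular $\|D\|\le2$.

Put $G=I-D$, and define a quadratic form on $V$ by
$$q(u)=\tfrac1r\langle Gu,Du\rangle-\langle BGu,Du\rangle.$$
Take $z'=z+tu$ in (3.3), divide by $rt^2$ and let $t\downarrow0$. We obtain
$$q(u)\ge\alpha(Du)+\langle BDu,Du\rangle\ge-2\mu\|Du\|^2. \tag{3.7}$$
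Let $P=\operatorname{span}\{u_1,u_2\}$ and $\sigma^2=\|Gu_1\|^2+\|Gu_2\|^2$. We claim that
$$q(u_1)+q(u_2)\ge2\delta-36\mu\sigma. \tag{3.8}$$

If $\sigma\ge1/2$, then (3.7) bounds the left side below by $-16\mu$, and (3.8) follows from $\delta\le\mu$.

Suppose that $\sigma<1/2$. Then $(1-\sigma)\|u\|\le\|Du\|\le(1+\sigma)\|u\|$ on $P$. Hence $P'=DP$ is a plane, and $Q(Du)=q(u)$ defines a quadratic form $Q$ on $P'$. By (3.7) and (S4),
$$\operatorname{tr}Q\ge\operatorname{tr}_{P'}\alpha+\operatorname{div}_{P'}A(z)\ge2\delta,$$
and $Q+2\mu\|\cdot\|^2$ is nonnegative. Both sides of (3.8) are independent of the orthonormal basis of $P$, so we may assume that $Du_1\perp Du_2$. Then
$$q(u_1)+q(u_2)\ge(1-\sigma)^2(2\delta+4\mu)-4\mu(1+\sigma)^2\ge2\delta-20\mu\sigma.$$
This proves (3.8).

Since $r\big|\sum_i\langle BGu_i,Du_i\rangle\big|\le3m\sigma$, it follows that
$$\sum_i\langle Gu_i,Du_i\rangle\ge2\beta-39m\sigma\ge2\beta-\tfrac14\sigma^2-39^2m^2\ge\beta-\tfrac14\sigma^2.$$
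Substituting this into the identity $2=\sum_i\|Du_i\|^2+\sigma^2+2\sum_i\langle Gu_i,Du_i\rangle$ gives (3.6). □

The following estimates are the main part of the paper.

**Theorem 3.3.** *Assume (S1)–(S4) and (3.4). Let $x_0\in K$ and $x_{n+1}=\Phi_K(x_n)$. Put $\kappa=10^6\beta^{-1/2}$ and $M=40\kappa^2/\beta$. For $a<b$ and $w=\|x_b-x_a\|$, the following hold.*

*(1)* $\displaystyle\sum_{n=a}^{b-1}\|x_{n+1}-x_n\|^2\le\kappa w\big(w+\|x_{a+1}-x_a\|\big)\le3\kappa^2w^2$.

*(2)* $|I_{a,b}(\varphi,\psi)|\le Mw^2$ *for all 1-Lipschitz $\varphi,\psi$.*

*Proof.* By shifting indices, we may assume that $a=0$.

**Step 1.** We reduce to a smooth map in finite dimensions. Let $C=\operatorname{conv}\{x_0,\dots,x_b\}$; the case of a single point is trivial. By uniqueness in Lemma 3.1, $\Phi_C(x_n)=x_{n+1}$ for $n<b$.

Work in the affine hull of $C$. Choose a smooth probability density $\chi$ with compact support in the interior of $C$. For $0<t<1$, put
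$$\Phi_t(x)=\int\Phi_C((1-t)x+ty)\,\chi(y)\,dy.$$
This is a smooth self-map of $C$, and $\Phi_t\to\Phi_C$ uniformly as $t\downarrow0$. Conditions (3.5) and (3.6) define a closed convex set of linear maps that contains $0$. Hence $\Phi_t'$ satisfies them everywhere on $C$.

Assertions (1) and (2) involve only $x_0,\dots,x_b$ and pass to limits. It is therefore enough to prove them for an orbit $y_n=\Phi^n(y_0)$ of a smooth map $\Phi:C\to C$ whose derivative satisfies (3.5) and (3.6).

For such a map, let $D=\Phi'(x)$ and $\sigma^2=\sum_i\|u_i-Du_i\|^2$, where $u_1,u_2$ are orthonormal. By (3.6),
$$1-|Du_1\wedge Du_2|\ge\beta+\tfrac14\sigma^2\ge\sqrt\beta\,\sigma. \tag{3.9}$$
The 1-form $\theta=\langle\Phi(x)-x,dx\rangle$ satisfies $|d\theta(u_1,u_2)|\le2\sigma$. Thus Lemma 2.3 applies to $\omega=\frac12\sqrt\beta\,\theta$.

**Step 2.** We estimate a filling area. Put $k=\lceil64\beta^{-1/2}\rceil$, so that $k\le65\beta^{-1/2}$. By (3.4),
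$$\lambda^{2k}\le e^{6km}\le e^{390\sqrt{c_0}}\le1+\tfrac1{1600}. \tag{3.10}$$
Write
$$v_n=y_{n+1}-y_n,\quad w=\|y_b-y_0\|,\quad s=\|v_0\|,\quad R=kw(w+s),$$
$$W_j=\sum_{n=j}^{b+j-1}\|v_n\|^2,\qquad W=W_0.$$
For $j\le k$ we have $\|y_{b+j}-y_j\|\le2w$ and $\|v_j\|\le2s$. Hence $\|v_{b+j}-v_j\|\le4w$ for $j<k$, and
$$|W_j-W|\le16R\qquad(0\le j\le k). \tag{3.11}$$

Let $\Gamma_j$ be the closed polygon through $y_j,y_{j+1},\dots,y_{b+j},y_j$, and let $1\le j\le k$. The cycle $\Phi^j\Gamma_0-\Gamma_j$ is a sum of closed curves, one for each edge of $\Gamma_0$. An edge of length $\ell$ gives a curve of length at most $4\ell$. Thus
$$\operatorname{Fill}(\Phi^j\Gamma_0-\Gamma_j)\le4(W+w^2).$$
For $i<k$, the cycle $\Gamma_{i+1}-\Gamma_i$ is the quadrilateral with vertices $y_{b+i},y_{b+i+1},y_{i+1},y_i$. Splitting it into two triangles bounds its filling area by $w(2s+4w)+2sw=4w(w+s)$. Therefore
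$$\operatorname{Fill}(\Gamma_0-\Phi^j\Gamma_0)\le4W+8R\qquad(1\le j\le k). \tag{3.12}$$

**Step 3.** We show that
$$\int_{\Phi^j\Gamma_0}\theta\ge\tfrac14W-1300R\qquad(0\le j<k). \tag{3.13}$$
Fix $n<b$. Put $p=y_{n+j}$, $v=v_{n+j}$ and $\gamma(t)=\Phi^j(y_n+tv_n)$ for $0\le t\le1$. The curve $\gamma$ joins $p$ to $\Phi(p)=p+v$, and $\|\gamma'\|\le\ell_n:=\lambda^j\|v_n\|$.

Let $\rho_n=(\ell_n^2-\|v\|^2)^{1/2}$ and $e(t)=\gamma(t)-p-tv$. Then
$$\int_0^1\|e'\|^2\,dt=\int_0^1\|\gamma'\|^2\,dt-\|v\|^2\le\rho_n^2,$$
so $\|e(t)\|\le\rho_n$. Since $\int_\gamma\langle p+v-x,dx\rangle=\frac12\|v\|^2$, we have
$$\begin{aligned}
\int_\gamma\theta=\tfrac12\|v\|^2&+\int_0^1\langle\Phi(p+tv)-\Phi(p),v\rangle\,dt\\
&+\int_0^1\langle\Phi(\gamma)-\Phi(p+tv),v\rangle\,dt+\int_0^1\langle\Phi(\gamma)-\Phi(p),e'\rangle\,dt.
\end{aligned}$$
By (3.5), the first integral is at least $-\frac12m^2\|v\|^2$, and each of the other two is at least $-2\ell_n\rho_n$. Hence
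$$\int_\gamma\theta\ge\tfrac25\|v\|^2-4\ell_n\rho_n\ge\tfrac25\|v\|^2-\tfrac1{20}\ell_n^2-80\rho_n^2.$$
By (3.10) and (3.11),
$$\sum_{n<b}\ell_n^2\le2W,\qquad\sum_{n<b}\rho_n^2=\lambda^{2j}W-W_j\le\frac W{1600}+16R.$$
These $b$ arcs therefore contribute at least $\frac14W-1287R$.

The remaining arc is the image of the closing edge. It has length at most $2w$, and $\|\Phi(x)-x\|\le2s+6w$ on it. Its contribution is at least $-12R$. This proves (3.13).

**Step 4.** We prove (1). Lemma 2.3, (3.12) and (3.13) give
$$\tfrac12k\sqrt\beta\,\big(\tfrac14W-1300R\big)\le4W+8R.$$
Since $\frac12k\sqrt\beta\ge32$, either $W\le5200R$ or $8W-41600R\le4W+8R$. In both cases,
$$W\le10402R\le\kappa w(w+s).$$
As $s^2\le W$, this implies $s\le2\kappa w$. Thus $w(w+s)\le3\kappa w^2$, which proves (1). Since $k\le\kappa$, we also obtain $R\le3\kappa^2w^2$.

**Step 5.** We prove (2). By approximation, assume that $\varphi$ and $\psi$ are smooth on the affine hull of $C$. By (3.9), Lemma 2.3 applies to $\omega=\beta\varphi\,d\psi$. Using that lemma with a single iterate, together with (3.12) for $j=1$, we get
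$$\Big|\int_{\Gamma_0}\varphi\,d\psi\Big|\le\frac{4W+8R}\beta\le\frac{36\kappa^2w^2}\beta.$$
On an edge of length $\ell$, replacing $\varphi$ by its value at the initial point changes the integral by at most $\ell^2$. Hence $I_{0,b}(\varphi,\psi)$ differs from this integral by at most $W+w^2\le4\kappa^2w^2$. This proves (2). □

**Theorem 3.4.** *Let $K$ be a nonempty bounded closed convex subset of $H$. If (S1)–(S4) hold with $\delta>0$, then problem (3.1) has a solution.*

*Proof.* Decrease $\delta$ if necessary, and choose $r$ as in (3.4). By Theorem 3.3, every orbit of $\Phi_K$ satisfies the hypotheses of Lemma 2.4. The orbit is bounded, so it converges strongly. Its limit is a fixed point of the continuous map $\Phi_K$, and hence solves (3.1). □

**Example 3.5.** (a) Let $K=[-1,1]^2$, $f=0$, $\alpha=0$ and $A(s,t)=(-s,2t)$. Then (S4) holds with $\delta=1/2$. The solutions are $(0,0)$ and $(\pm1,0)$. No point $x$ satisfies Minty's inequality $\langle Ay,y-x\rangle\ge0$ for both $y=(1,0)$ and $y=(-1,0)$.

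(b) On $\ell^2$, let $\alpha(v)=\|v\|_2^2-c\|v\|_4^2$, where $1<c<2/\sqrt3$. On a great circle, the $i$-th coordinate has the form $a_i\cos(t-t_i)$, with $a_i^2\le1$ and $\sum a_i^2=2$. The mean of $\|v\|_4^4$ is thus $\frac38\sum a_i^4\le\frac34$. By Jensen's inequality, $\tau(\alpha)\ge1-c\sqrt3/2>0$. But $\alpha(e_n)=1-c<0$ on the standard basis, so $\alpha$ is not weakly lower semicontinuous.

(c) Let $\phi(t)=\sqrt{1+(t^+)^2}-1$. On $\ell^2$, define
$$Sx=\sum_i\phi\Big(x_i-\Big(1+\sum_{j\ne i}x_j^2\Big)^{1/2}\Big)e_i,\qquad A=I-\tfrac43S.$$
The supports of the summands are disjoint and locally finite. Hence $S$ is $C^1$, and $S'(x)$ has rank at most one and norm at most $\sqrt2$. It follows that $A$ is Lipschitz and $\operatorname{div}_PA\ge2-\frac43\sqrt2>0$, so Theorem 3.4 applies with $f=0$.

On the other hand, $12e_n\rightharpoonup0$, while $\langle A(12e_n),12e_n\rangle$ is a negative constant. Thus $A$ is not pseudomonotone in the sense of Brézis on the ball of radius $12$.

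## 4 Strong convergence theorem

Given $x_0\in K$, define $x_{n+1}\in K$ by
$$f(x_{n+1},y)+\langle Ax_n,y-x_{n+1}\rangle+\tfrac1r\langle x_{n+1}-x_n,y-x_{n+1}\rangle\ge0\quad\text{for all }y\in K. \tag{4.1}$$
For $A=0$, this is the proximal point algorithm. For $f=0$, it is the projection method $x_{n+1}=P_K(x_n-rAx_n)$.

We call $x\in K$ an *$\varepsilon$-solution* if
$$f(x,y)+\langle Ax,y-x\rangle\ge-\varepsilon\|y-x\|\quad\text{for all }y\in K.$$

**Theorem 4.1.** *Assume (S1)–(S4) and (3.4), and let $(x_n)$ be given by (4.1). Then either $\|x_n\|\to\infty$ or $(x_n)$ converges strongly to a solution of (3.1).*

*If $K$ has finite diameter $\Delta$, then the second alternative holds, and*
$$\sum_{n=0}^\infty\|x_{n+1}-x_n\|^2\le\frac{2\cdot10^6\,\Delta^2}{\sqrt{r\delta}}. \tag{4.2}$$
*In this case, for $r=c_0\delta/\mu^2$, one of $x_1,\dots,x_N$ is an $\varepsilon$-solution as soon as $N\ge c_1\mu^5\Delta^2/(\delta^3\varepsilon^2)$, where $c_1$ is an absolute constant.*

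*Proof.* The alternative follows from Theorem 3.3, Lemma 2.4 and the continuity of $\Phi_K$. Estimate (4.2) follows from Theorem 3.3(1).

By (4.1) and (S3), $x_{n+1}$ is an $\varepsilon_n$-solution with $\varepsilon_n=(2/r)\|x_{n+1}-x_n\|$. Hence
$$\min_{n<N}\varepsilon_n^2\le\frac{8\cdot10^6\,\Delta^2}{r^2\sqrt{r\delta}\,N}.$$
Substituting the value of $r$ completes the proof. □

The order $\delta/\mu^2$ in (3.4) cannot be improved for (4.1). Indeed, take $f=0$ and $K=\mathbb C$, and let $A$ be multiplication by $\delta+i\sqrt{\mu^2-\delta^2}$. For $r=2\delta/\mu^2$, the iteration is a nontrivial rotation.

We next return to the algorithm of [4], in which all four terms are treated implicitly.

**Corollary 4.2.** *Let $K$ be bounded. Let $g$, $h$ and $A$ be monotone, let $\eta(x,y)=-\eta(y,x)$, and let $T$ be relaxed $\eta$-$\alpha$ monotone, with $\alpha$ continuous and positively homogeneous of degree two. Suppose that the left side $F(x,y)$ of (1.2) satisfies (S1), and that*
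$$\tau(\alpha)\ge\delta>0,\qquad\alpha\ge-\mu\|\cdot\|^2,\qquad\mu\ge\delta.$$
*Then (1.2) has a solution. For $0<r\le c_0\delta/\mu^2$ and every $x_0\in K$, the sequence defined by*
$$F(x_{n+1},y)+\tfrac1r\langle x_{n+1}-x_n,y-x_{n+1}\rangle\ge0\quad\text{for all }y\in K \tag{4.3}$$
*converges strongly to a solution.*

*Proof.* Apply Theorem 4.1 with $F$ in place of $f$ and $0$ in place of $A$. □

No Lipschitz condition on any of the data is required here. The next theorem shows that $\tau$ gives the correct threshold.

**Theorem 4.3.** *Let $\alpha$ be continuous and positively homogeneous of degree two.*

*(1) If $\tau(\alpha)<0$, there are a disc $K$ centred at $0$ and a linear mapping $T$ on its plane, with $\langle Tv,v\rangle\ge\alpha(v)$, such that the following holds. For $F(x,y)=\langle Tx,y-x\rangle$ and every sufficiently small $r>0$, the sequence (4.3) fails to converge from every $x_0\in K\setminus\{0\}$.*

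*(2) Call $\alpha$ admissible if there is $r_0>0$ such that (4.3) converges strongly whenever $0<r\le r_0$, $K$ is bounded, $x_0\in K$, and $F$ satisfies (S1) and (S2). Then $\tau(\alpha)>0$ if and only if $\alpha-\varepsilon\|\cdot\|^2$ is admissible for some $\varepsilon>0$.*

*Proof.* (1) Choose a plane $P$ and a symmetric operator $B$ on $P$ with $\langle Bv,v\rangle\ge\alpha(v)$ and $\operatorname{tr}B<0$. Let $J$ be the rotation of $P$ through a right angle. Put $T=B+tJ$ with $t>\|B\|$, and let $K$ be the closed unit disc of $P$.

Since $\langle Tv,Jv\rangle>0$ for $v\ne0$, the operator $T$ has no real eigenvalue. A solution on the boundary of $K$ would be an eigenvector, so $0$ is the only solution.

For small $r>0$,
$$\det(I+rT)=1+r\operatorname{tr}B+r^2\det T\in(0,1).$$
The eigenvalues of $I+rT$ are complex conjugates, so they have modulus less than one. Whenever $x_{n+1}$ is interior to the disc, (4.3) gives $x_n=(I+rT)x_{n+1}$.

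Suppose that $(x_n)$ converges. By Lemma 3.1 its limit is a solution, hence $0$. For all large $n$, we then have $x_n=(I+rT)^jx_{n+j}$ for every $j$. Letting $j\to\infty$ gives $x_n=0$. Backward induction now gives $x_0=0$.

(2) We have $\tau(\alpha-\varepsilon\|\cdot\|^2)=\tau(\alpha)-\varepsilon$. If $\tau(\alpha)>0$, take $0<\varepsilon<\tau(\alpha)$ and apply Theorem 4.1. If $\tau(\alpha)\le0$, apply part (1) for each $\varepsilon>0$. □

In the limiting case, regularization gives a polynomial bound.

**Corollary 4.4.** *Let $K$ have diameter $0<\Delta<\infty$, and assume (S1)–(S4) with $\delta=0$. Let $0<\varepsilon\le\mu\Delta$. Apply (4.1) with $A$ replaced by*
$$A_\varepsilon x=Ax+\frac\varepsilon{2\Delta}(x-x_0),$$
*and with $r=c_0\varepsilon/(8\mu^2\Delta)$. Then an $\varepsilon$-solution of the original problem occurs within $c_2(\mu\Delta/\varepsilon)^5$ steps, where $c_2$ is an absolute constant.*

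*Proof.* The modified problem satisfies (S1)–(S4) with constants $2\mu$ and $\varepsilon/(2\Delta)$. Since $\|A_\varepsilon x-Ax\|\le\varepsilon/2$ on $K$, each of its $\varepsilon/2$-solutions is an $\varepsilon$-solution of (3.1). Apply Theorem 4.1. □

We do not know whether Theorem 3.4 remains true for $\delta=0$. We close with a fixed point theorem for mappings that may expand distances.

**Corollary 4.5.** *Let $K\subset H$ be nonempty, bounded, closed and convex, and let $S:K\to K$ be Lipschitz. Suppose that, for some $\delta>0$, we have $\operatorname{div}_PS(x)\le2-2\delta$ wherever this divergence is defined. Then $S$ has a fixed point. For every sufficiently small $r>0$, the iteration $x_{n+1}=(1-r)x_n+rSx_n$ converges strongly to a fixed point from every $x_0\in K$.*

*Proof.* Take $f=0$, $\alpha=0$ and $A=I-S$ in Theorem 4.1. For $r\le1$, the scheme (4.1) is the stated iteration. Its limit satisfies $x=(1-r)x+rSx$. □

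The threshold $2$ in Corollary 4.5 cannot be increased. For $0<\varepsilon\le1$, the following variant of Kakutani's mapping [17],
$$Sx=\big(\varepsilon(1-\|x\|^2),x_1,x_2,\dots\big),$$
sends the unit ball of $\ell^2$ into itself. It satisfies $\operatorname{div}_PS\le2+4\varepsilon^2$ and has no fixed point.
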